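# Why Can Safety Make a Controller More Sensitive to Its Task? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that serves many tasks must learn how its behavior depends on the task, and safety requirements can sharpen this dependence. Slutzky et al. (2026) made this precise for linear-quadratic control. They showed that the Lipschitz constant of the map from a state cost matrix to its $H_\infty$-optimal controller is at least an explicit multiple, possibly very large, of that of the linear-quadratic regulator. We give a short, elementary proof of their theorem, with the same assumptions and constant. The main observation is that, for a suitable rank-one task, one constant or alternating disturbance determines how every optimal controller acts on an eigenvector. The proof needs no game Riccati equation, Fourier analysis or fixed-point theorem.

## 1 Introduction

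Learning a multi-task agent by imitation amounts to learning a map from tasks to controllers. The Lipschitz constant of this map is a common proxy for the difficulty of generalizing to new tasks. Slutzky et al. (2026) compared two such maps for a linear system whose task is a state cost matrix $Q$. The map $K_{\rm unsafe}$ returns the Linear-Quadratic Regulator (LQR), and the map $K_{\rm safe}$ returns a controller that is optimal against worst-case disturbances. Their main theorem bounds $\operatorname{Lip}(K_{\rm safe})$ from below by a multiple of $\operatorname{Lip}(K_{\rm unsafe})$.

Their proof, the only one we know of, passes through seventeen intermediate statements. Its main obstacle is that $H_\infty$-optimal controllers are not unique, so finding one does not identify $K_{\rm safe}$. To overcome this, the authors:

- diagonalize the solution of a game Riccati equation, using convergence results for Riccati iterations;
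- solve the resulting scalar problems, using the theorems of Plancherel and Fejér;
- reassemble the scalar solutions and construct a neighborhood on which one coordinate dominates.

A separate contraction argument handles the LQR.

In this paper we avoid identifying $K_{\rm safe}$ at all. For $Q=q\mathbf v\mathbf v^\top$, with $\mathbf v$ a common eigenvector of the system and $q$ small, *all optimal controllers agree on $\mathbf v$*. This follows by expanding the cost of a single steady state. For the LQR, we subtract the defining equations of two tasks and take norms. The two Lipschitz bounds that result are those of Slutzky et al.; our contribution is the shorter route to them. The route adapts a least-squares idea of Bergeling et al. (2019) and a classical Riccati difference identity. We prove what we need of both.

### 1.1 Paper Organization

Section 2 defines the two maps. Section 3 states the results and sketches their proofs. Sections 4, 5 and 6 contain limitations, related work and a conclusion. Complete proofs are in Appendices A and B.

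## 2 Preliminaries

### 2.1 Notation

Vectors are boldface. We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm, and recall that $\|MEN\|_F\le\|M\|_2\|E\|_F\|N\|_2$. Symmetric matrices are compared in the semidefinite order $\preceq$. For a matrix-valued map $f$,

$$\operatorname{Lip}(f):=\sup_{Q_1\ne Q_2}\frac{\|f(Q_1)-f(Q_2)\|_F}{\|Q_1-Q_2\|_F}\in[0,\infty],$$

where $Q_1,Q_2$ range over the domain of $f$.

### 2.2 Linear-Quadratic Control with $H_\infty$-Robustness

We work in the setting of Slutzky et al. (2026). Fix $A,B,D,R\in\mathbb R^{m\times m}$ with $0<\|A\|_2<1$, $B\neq0$ and $R\succ0$. States, actions and disturbances are related by

$$\mathbf x_{t+1}=A\mathbf x_t+B\mathbf u_t+D\mathbf w_t,\qquad \mathbf x_0=\mathbf 0 .$$

A task is an element of $\Theta:=\{Q\succeq0:\|Q\|_F\le1\}$, and its *stage cost* at time $t$ is $\mathbf x_t^\top Q\mathbf x_t+\mathbf u_t^\top R\mathbf u_t$. A controller $K\in\mathbb R^{m\times m}$ plays $\mathbf u_t=K\mathbf x_t$. It is *stabilizing* if $A+BK$ has spectral radius below one. We abbreviate

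$$\beta:=\|B\|_2^2\|R^{-1}\|_2 .$$

**The unsafe map.** For $Q\in\Theta$, the LQR is $K_{\rm unsafe}(Q):=K$, where

$$X=R+B^\top PB,\qquad K=-X^{-1}B^\top PA,\qquad P=Q+A^\top PA-A^\top PBX^{-1}B^\top PA. \tag{1}$$

Here $P$ is the positive semidefinite solution of the last equation. It exists and is unique because $\|A\|_2<1$ (see, e.g., Lancaster and Rodman, 1995).

**The safe map.** The worst-case cost of $K$ per unit of disturbance energy is

$$J(K;Q):=\sup_{0<\sum_t\|\mathbf w_t\|_2^2<\infty}\ \frac{\sum_{t\ge0}\big(\mathbf x_t^\top Q\mathbf x_t+\mathbf u_t^\top R\mathbf u_t\big)}{\sum_{t\ge0}\|\mathbf w_t\|_2^2}.$$

For $Q\in\Theta$, the matrix $K_{\rm safe}(Q)$ is a minimizer of $J(\cdot\,;Q)$ among stabilizing controllers. Slutzky et al. select a particular minimizer through a game Riccati equation (see their Appendices A.2 and C.3). Our proof applies to every selection, and so to theirs.

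## 3 Theoretical Analysis

The assumptions, definition, lemma and theorem in this section are those of Slutzky et al. (2026), with their numbering.

### 3.1 Stability Margin

The first assumption is needed only for the LQR.

**Assumption 1 (Stability Margin).**

$$\|A\|_2<1-\frac{1}{1+(\sqrt2+\sqrt2\beta)^{-1}}=\frac1{1+\sqrt2(1+\beta)} .$$

### 3.2 Upper Bound for the Unsafe Map

**Lemma 1.** *If Assumption 1 holds, then*

$$\operatorname{Lip}(K_{\rm unsafe})\le2\|A\|_2\|B\|_2\|R^{-1}\|_2(1+2\beta).$$

*Proof sketch (full proof in Appendix A).* Subtracting (1) for two tasks, with closed-loop matrices $L_1,L_2$, gives $\Delta K=-X_1^{-1}B^\top\Delta P\,L_2$ and $\Delta P=\Delta Q+L_1^\top\Delta P\,L_2$. Assumption 1 bounds $\|L_i\|_2$ by both $1/\sqrt2$ and $\|A\|_2(1+2\beta)$. It remains to take norms. ∎

### 3.3 Separation between the Two Maps

The separation requires two more assumptions.

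**Assumption 2 (Symmetric Commutativity).** The matrices $A,B,D,R$ are symmetric and commute pairwise.

These matrices then share an orthonormal eigenbasis $\mathbf v_1,\dots,\mathbf v_m$. Let $\lambda_j(M)$ be the eigenvalue of $M$ at $\mathbf v_j$.

**Definition 1 (Alignment Factor).** Let $\alpha_{\rm align}$ be the largest $\alpha\in(0,1]$ such that some $j$ satisfies

$$|\lambda_j(A)|\ge\frac{\|A\|_2+\alpha-1}{\alpha},\qquad|\lambda_j(B)|\ge\alpha\|B\|_2,\qquad\lambda_j(R)\le\frac{1}{\alpha\|R^{-1}\|_2}. \tag{2}$$

**Assumption 3 (Alignment Regularity).** Some $j$ satisfying (2) with $\alpha=\alpha_{\rm align}$ has $\lambda_j(A)\ne0$ and $\lambda_j(D)\ne0$.

**Theorem 1.** *If Assumptions 1–3 hold, then*

$$\operatorname{Lip}(K_{\rm safe})\ \ge\ \frac{\alpha_{\rm align}^3}{\|A\|_2\big(2+4\|B\|_2^2\|R^{-1}\|_2\big)}\cdot\operatorname{Lip}(K_{\rm unsafe}).$$

*Proof sketch (full proof in Appendix B).* Let $\mathbf v$ be the eigenvector given by Assumption 3, with eigenvalues $a,b,d,r$, and take $Q=q\mathbf v\mathbf v^\top$ for small $q$. A trial controller $k\mathbf v\mathbf v^\top$, with $|k|=|b|q/(r(1-|a|))$, bounds the optimal cost from above. Under the disturbance $\mathbf w_t=\operatorname{sign}(a)^t\mathbf v$, only the steady state of the trial controller meets this bound. Hence $K_{\rm safe}(Q)\mathbf v=k\mathbf v$. Varying $q$ gives $\operatorname{Lip}(K_{\rm safe})\ge|b|/r$, which we combine with (2) and Lemma 1. ∎

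## 4 Limitations

We simplify the proof of Theorem 1 and inherit the limits of its statement. The stability margin is still required, and the coefficient can be smaller than one. Assumption 2 enters only through one common left and right eigenvector, but we do not treat systems that lack such a vector. The theorem concerns Lipschitz constants, and we make no further claim about generalization error.

## 5 Related Work

The closest work is Slutzky et al. (2026). Besides the statements, we take from it the plan of bounding the two Lipschitz constants separately, the a priori bound on $P$, and the formula for the scalar gain $k$.

Closed-form $H_\infty$-optimal feedback for symmetric systems was found by Lidström and Rantzer (2015), and in discrete time by Lidström et al. (2017). Bergeling et al. (2019, Theorem 1) certify that an explicit gain is optimal by matching its cost to a least-squares lower bound at one frequency. Our steady-state argument is a time-domain form of that idea, at frequency $0$ or $\pi$. We use its equality case on a rank-one task, where it constrains every optimal gain. This is the step that makes the game Riccati equation unnecessary.

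Perturbation bounds for the discrete Riccati equation appear in Konstantinov et al. (1993), Mania et al. (2019), Jadbabaie et al. (2024) and Newton et al. (2026). The difference identities in Appendix A are standard. For the factorization through two closed-loop matrices, see for example Del Moral and Horton (2021, Lemma 2.2).

## 6 Conclusion

The separation has a simple source. A change in the LQR carries a factor of the closed-loop matrix, which is of order $\|A\|_2$. Along a short segment of rank-one tasks, a persistent disturbance forces every $H_\infty$-optimal controller to change at rate at least $|b|/r$, however small $\|A\|_2$ is. It would be interesting to find a similar argument for systems with no common eigenvector.

## References

C. Bergeling, R. Pates and A. Rantzer. On closed-form H-infinity optimal control and large-scale systems. arXiv:1903.06444, 2019.

P. Del Moral and E. Horton. A note on Riccati matrix difference equations. arXiv:2107.12918, 2021.

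A. Jadbabaie, D. Shah and S. R. Sinclair. Multi-objective LQR with linear scalarization. arXiv:2408.04488, 2024.

M. M. Konstantinov, P. Hr. Petkov and N. D. Christov. Perturbation analysis of the discrete Riccati equation. *Kybernetika*, 29(1):18–29, 1993.

P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

C. Lidström, R. Pates and A. Rantzer. H-infinity optimal distributed control in discrete time. *IEEE Conference on Decision and Control*, 2017.

C. Lidström and A. Rantzer. Optimal distributed H-infinity state feedback for systems with symmetric and Hurwitz state matrix. arXiv:1510.00070, 2015.

H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. arXiv:1902.07826, 2019.

R. Newton, L. Balzano and P. Seiler. A frequency domain approach to bounding Riccati equation perturbations. arXiv:2609.38515, 2026.

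Y. Slutzky, Y. Alexander, T. Slor, Y. Nagel and N. Cohen. Why does agentic safety fail to generalize across tasks? arXiv:2605.06992, 2026.

## Appendix A: Proof of Lemma 1

We first bound the closed-loop matrix of one task, and then compare two tasks.

### A.1 The Closed-Loop Matrix

Fix $Q\in\Theta$, take $P,X,K$ from (1), and put $L:=A+BK$. Since $0\preceq P\preceq Q+A^\top PA$, we have $\|P\|_2\le1+\|A\|_2^2\|P\|_2$, and hence $\|P\|_2\le1/(1-\|A\|_2)$. Since $X\succeq R$, we have $\|X^{-1}\|_2\le\|R^{-1}\|_2$. Therefore

$$\|L\|_2\le\|A\|_2\Big(1+\frac{\beta}{1-\|A\|_2}\Big).$$

Assumption 1 says that $\|A\|_2(1+\beta)/(1-\|A\|_2)<1/\sqrt2$, and it implies $\|A\|_2<1/2$. These two facts give, respectively,

$$\|L\|_2\le1/\sqrt2\qquad\text{and}\qquad\|L\|_2\le\|A\|_2(1+2\beta). \tag{3}$$

### A.2 Comparing Two Tasks

In terms of $L$, the equations (1) read

$$RK=-B^\top PL,\qquad P=Q+A^\top PL. \tag{4}$$

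Take $Q_1,Q_2\in\Theta$, index the associated matrices accordingly, and write $\Delta M:=M_1-M_2$. Then $P_1L_1-P_2L_2=\Delta P\,L_2+P_1B\,\Delta K$. Subtracting the two instances of the first equation in (4) gives

$$\Delta K=-X_1^{-1}B^\top\Delta P\,L_2. \tag{5}$$

Subtracting the two instances of the second and substituting (5) gives

$$\Delta P=\Delta Q+\big(A^\top-A^\top P_1BX_1^{-1}B^\top\big)\Delta P\,L_2=\Delta Q+L_1^\top\Delta P\,L_2 .$$

By the first bound in (3), $\|\Delta P\|_F\le\|\Delta Q\|_F+\frac12\|\Delta P\|_F$, so $\|\Delta P\|_F\le2\|\Delta Q\|_F$. By (5) and the second bound in (3),

$$\|\Delta K\|_F\le\|R^{-1}\|_2\|B\|_2\cdot2\|\Delta Q\|_F\cdot\|A\|_2(1+2\beta).\qquad∎$$

## Appendix B: Proof of Theorem 1

Let $j$ be the index from Assumption 3. Put $\mathbf v:=\mathbf v_j$, and let $a,b,d,r$ be the corresponding eigenvalues of $A,B,D,R$, so that $0<|a|<1$, $d\ne0$ and $r>0$. By symmetry, $\mathbf v$ is also a left eigenvector of these matrices. Let $s:=\operatorname{sign}(a)$. We first compute $K_{\rm safe}(q\mathbf v\mathbf v^\top)\mathbf v$, and then deduce the theorem.

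### B.1 Rank-One Tasks

**Lemma 2.** *For all sufficiently small $q>0$,*

$$K_{\rm safe}(q\mathbf v\mathbf v^\top)\,\mathbf v=k\mathbf v,\qquad\text{where }\ k:=-\frac{bq}{r(s-a)} .$$

*Proof.* Put $\mu:=a+bk$. Since $\mu\to a$ as $q\to0$, we may assume that $q\le1$ and $0<s\mu<1$. Then $Q:=q\mathbf v\mathbf v^\top$ lies in $\Theta$, and $|s-\mu|=1-|\mu|$. Define

$$\xi:=\frac{d}{s-\mu}\neq0,\qquad\Gamma:=(q+rk^2)\,\xi^2,\qquad K:=K_{\rm safe}(Q).$$

*Step 1: a trial controller.* The controller $k\mathbf v\mathbf v^\top$ is stabilizing, because it replaces the eigenvalue $a$ of $A$ by $\mu$ and leaves the others unchanged. Under it, $y_t:=\mathbf v^\top\mathbf x_t$ satisfies

$$y_{t+1}=\mu y_t+d\,\mathbf v^\top\mathbf w_t,\qquad y_0=0,$$

and the stage cost is $(q+rk^2)y_t^2$. The sequence $(y_t)$ is a sum of delayed copies of $(\mathbf v^\top\mathbf w_t)$ with weights $d,d\mu,d\mu^2,\dots$. The absolute values of the weights sum to $|d|/(1-|\mu|)=|\xi|$, so the triangle inequality in $\ell^2$ gives $\sum_ty_t^2\le\xi^2\sum_t\|\mathbf w_t\|_2^2$. By optimality of $K$,

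$$J(K;Q)\le J(k\mathbf v\mathbf v^\top;Q)\le\Gamma. \tag{6}$$

*Step 2: a steady state.* Now run $K$ against $\mathbf w_t=s^t\mathbf v$. The vectors $\mathbf z_t:=s^t\mathbf x_t$ satisfy $\mathbf z_{t+1}=s(A+BK)\mathbf z_t+sd\,\mathbf v$. As $K$ is stabilizing, they converge to a limit $\mathbf x$. With $\mathbf u:=K\mathbf x$, this limit satisfies

$$(sI-A)\mathbf x=B\mathbf u+d\,\mathbf v, \tag{7}$$

and the stage costs converge to $\mathbf x^\top Q\mathbf x+\mathbf u^\top R\mathbf u$.

Setting $\mathbf w_t=\mathbf 0$ for $t\ge N$ gives a disturbance of energy $N$ and does not change the first $N$ stage costs. By (6), their average is at most $\Gamma$. Letting $N\to\infty$, we obtain

$$\mathbf x^\top Q\mathbf x+\mathbf u^\top R\mathbf u\le\Gamma. \tag{8}$$

*Step 3: expanding the cost.* The pair $(\xi\mathbf v,k\xi\mathbf v)$ also solves (7), because $(s-a-bk)\xi=d$. Write $\mathbf x=\xi\mathbf v+\tilde{\mathbf x}$ and $\mathbf u=k\xi\mathbf v+\tilde{\mathbf u}$, so that

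$$(sI-A)\tilde{\mathbf x}=B\tilde{\mathbf u}. \tag{9}$$

Multiplying (9) on the left by $\frac{q}{s-a}\mathbf v^\top$ gives $q\,\mathbf v^\top\tilde{\mathbf x}=-rk\,\mathbf v^\top\tilde{\mathbf u}$. Hence

$$\mathbf x^\top Q\mathbf x+\mathbf u^\top R\mathbf u=\Gamma+2\xi\underbrace{\big(q\,\mathbf v^\top\tilde{\mathbf x}+rk\,\mathbf v^\top\tilde{\mathbf u}\big)}_{=\,0}+\tilde{\mathbf x}^\top Q\tilde{\mathbf x}+\tilde{\mathbf u}^\top R\tilde{\mathbf u}.$$

Since $Q\succeq0$ and $R\succ0$, (8) forces $\tilde{\mathbf u}=\mathbf 0$. Since $\|A\|_2<1$, the matrix $sI-A$ is invertible, so (9) forces $\tilde{\mathbf x}=\mathbf 0$. The relation $K\mathbf x=\mathbf u$ now reads $\xi K\mathbf v=\xi k\mathbf v$, and we divide by $\xi$. ∎

### B.2 From Rank-One Tasks to the Separation

Apply Lemma 2 to two small values $q_1\ne q_2$. The two tasks are at Frobenius distance $|q_1-q_2|$, and $\|M\|_F\ge\|M\mathbf v\|_2$ for every matrix $M$. As $|s-a|=1-|a|$, we get

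$$\operatorname{Lip}(K_{\rm safe})\ \ge\ \frac{|b|}{r(1-|a|)}\ \ge\ \frac{|b|}{r}\ \ge\ \alpha_{\rm align}^2\|B\|_2\|R^{-1}\|_2\ \ge\ \frac{\alpha_{\rm align}^2}{\|A\|_2(2+4\beta)}\operatorname{Lip}(K_{\rm unsafe}).$$

The third inequality uses (2), and the fourth is Lemma 1. Since $\alpha_{\rm align}^2\ge\alpha_{\rm align}^3$, Theorem 1 follows. ∎
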